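# On the Optimal Convergence Rate Under the Spherical Unhinged Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The unhinged loss makes the training dynamics of last-layer features explicit, even when the learning rate varies over time. For normalized features and fixed class prototypes, Zhou et al. (2023) obtained exponential convergence and observed that large feature norms slow it down. We determine how far a learning-rate schedule can improve this result. Suppose that the initial norms lie in $[1,\kappa]$ and that no feature starts nearly parallel or nearly orthogonal to its prototype. Every non-increasing schedule needs $\Omega(\kappa\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$ in the worst case. In contrast, we construct one predetermined schedule under which all these features converge *doubly exponentially*, and their norms become equal. Matching lower bounds show that the optimal number of iterations is $\Theta(\log\kappa+\log\log(1/\epsilon))$ for $\epsilon\le1/\kappa$. If each feature may fail with a small probability, the optimum is $\Theta(\log\log(\kappa/\epsilon))$. Finally, no schedule beats the exponential rate uniformly over features that start arbitrarily close to their prototypes.

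## 1. Introduction

Much of what is known about the training of deep classifiers comes from simplified models of the last layer. The layer-peeled model (Fang et al., 2021; Mixon et al., 2022) treats features as free variables and is widely used to study neural collapse (Papyan et al., 2020). Its minimizers are well understood, but less is known about how quickly they can be reached.

Zhou et al. (2023) studied this model under a multiclass form of the unhinged loss of van Rooyen et al. (2015). They allowed time-varying learning rates and obtained exponential convergence in several cases. All but one of these cases lead to linear dynamics. The exception is the *spherical constrained case*, in which features are normalized. There the guarantee requires small learning rates, and the speed depends on the feature norms. To reduce this dependence, they proposed multiplying each example's learning rate by its feature norm.

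One related line of research concerns scale-invariant losses. Arora et al. (2019) showed that norm growth tunes the effective learning rate automatically, and Kohler et al. (2019) obtained exponential rates for several normalized models. For the cosine loss, Draganov et al. (2024) proved a one-step bound that indicates a slowdown quadratic in the norm. Graldi et al. (2026) optimized a last-iterate bound on the sphere by prescribing the effective rate directly. In our setting, *one learning rate must serve many features with different, unknown norms*, so their effective rates cannot be prescribed separately.

A second line accelerates gradient descent through the schedule alone. Chebyshev and silver schedules (Young, 1953; Agarwal et al., 2021; Altschuler and Parrilo, 2023) improve the dependence on the condition number, but their rates remain exponential. For quadratics whose curvatures fill an interval, no schedule can do better. At the other extreme, a fixed number of large steps can reach arbitrary accuracy in logistic regression (Musat and Boumal, 2026). The spherical case appears to resemble the quadratic one, since a feature of norm $r$ sees curvature $1/r^2$ at its minimizer.

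| Reference | Learning rates | Initial features | Iterations to accuracy $\epsilon$ |
|---|---|---|---|
| Zhou et al. (2023) | Small, slowly varying | Not antipodal | $O(\log(1/\epsilon))$, constant unspecified |
| Theorem 2 | As in Zhou et al. | Two features | $\Omega(\kappa^2\log(1/\epsilon))$ |
| Theorem 2 | Non-increasing | Two features | $\Omega(\kappa\log(1/\epsilon))$ |
| Corollary 5 | Best schedule | All of $\mathcal D_{\kappa,\delta}$ | $\Theta(\log\kappa+\log\log(1/\epsilon))$ |
| Theorem 6 | Best random schedule | Each state of $\mathcal D_{\kappa,\delta}$, with high probability | $\Theta(\log\log(\kappa/\epsilon))$ |
| Theorem 7 | Any schedule | Nearly aligned | $\Omega(\log(1/\epsilon))$ |

*Table 1: Results for the spherical constrained case, for $\epsilon\le1/\kappa$. The set $\mathcal D_{\kappa,\delta}$ is defined in Section 2.*

We show that this resemblance is misleading. Gradient steps change the norms, and hence the curvatures, and a schedule can use this to make all curvatures equal. Our contributions are as follows:

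- We prove that non-increasing schedules suffer a slowdown polynomial in $\kappa$. So does the rescaled learning rate under its stated conditions.
- We construct a predetermined schedule whose error is doubly exponentially small at every iteration after an initial phase of length $O(\log\kappa)$.
- We prove lower bounds for all schedules that match in both $\kappa$ and $\epsilon$, in the worst case and with high probability.
- We show that the exponential rate is optimal once nearly aligned features are included.

## 2. The Spherical Unhinged Loss

Consider $C$ classes with $N$ examples each, and features $h_{i,c}\in\mathbb R^p$ with $p\ge2$. The prototypes $w_1,\dots,w_C$ are fixed unit vectors with sum zero, such as a simplex equiangular tight frame (ETF). With $\hat h=h/\|h\|$, the unhinged loss with parameter $\gamma>0$ is
$$
-w_y^\top\hat h+\gamma\sum_{j\ne y}w_j^\top\hat h=-(1+\gamma)\,w_y^\top\hat h .
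$$
We absorb the factor $(1+\gamma)/(CN)$ into the learning rate. Gradient descent then updates a feature with prototype $w$ by
$$
h_{t+1}=h_t+\frac{\eta_t}{\|h_t\|}\big(I-\hat h_t\hat h_t^\top\big)w. \tag{1}
$$
A *schedule* is a sequence of positive numbers $\eta_0,\eta_1,\dots$, chosen before training and shared by all features.

Each feature stays in a plane containing its prototype. We identify this plane with $\mathbb C$, so that $w=1$ and the feature is $z=re^{i\theta}$ with $|\theta|\le\pi$. We write $F_\eta$ for one step of (1), and set
$$
u=\log r,\qquad \alpha=\eta/r^2,\qquad A=\alpha\cos\theta,\qquad T=\alpha\sin\theta .
$$

**Lemma 1 (One Step Under the Spherical Unhinged Loss).** *We have $F_\eta(z)=z(1-iT)$, and therefore*
$$
r'=r\sqrt{1+T^2},\qquad \theta'=\theta-\arctan T,\qquad \sin\theta'=\frac{(1-A)\sin\theta}{\sqrt{1+T^2}}. \tag{2}
$$
*The map commutes with conjugation, and $F_{\lambda^2\eta}(\lambda z)=\lambda F_\eta(z)$ for $\lambda>0$. Its Jacobian in the coordinates $(u,\theta)$ is*
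$$
M=\frac1{1+T^2}\begin{pmatrix}1-T^2&TA\\2T&1-A+T^2\end{pmatrix},\qquad \det M=\frac{1-A-T^2}{1+T^2}. \tag{3}
$$
*The preimages of $Re^{i\phi}$ are the points $R\cos\psi\,e^{i(\phi+\psi)}$ for which $|\psi|<\pi/2$ and*
$$
\eta R^{-2}\sin(\phi+\psi)=\sin\psi\cos\psi. \tag{4}
$$

We call $(r,|\theta|)$ the *state* of a feature. For a set $\mathcal D$ of initial states, let
$$
\operatorname{err}_t(\mathcal D)=\sup_{\mathcal D}|\theta_t| .
$$
Since $\|\hat h-w\|=2\sin(|\theta|/2)$, this is equivalent to measuring the distance to the prototype. Our quantitative results concern the sets
$$
\mathcal D_{\kappa,\delta}=\{(r,\theta):1\le r\le\kappa,\ |\sin2\theta|\ge\delta\},\qquad \kappa\ge8,\quad 0<\delta\le\tfrac12 .
$$
After a common rescaling, almost every initialization of the $CN$ features lies in one of these sets. Throughout, $k$ and $K$ denote positive constants that may change between statements. They are absolute unless a dependence is indicated.

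## 3. Main Theoretical Results

We first consider conventional schedules, then remove all restrictions on the schedule, and finally examine the role of the initialization. **The proofs are collected in Appendix B.**

### 3.1 The Non-increasing Case

Among other conditions, the spherical theorem of Zhou et al. (2023, Section 3.4) assumes that every feature satisfies
$$
\eta_0\le\|h_0\|\quad\text{and}\quad \eta_t/\|h_t\|\ \text{ is non-increasing}. \tag{5}
$$
Their rescaled learning rate replaces $\eta_t$ in (1) by $\eta_t\|h_t\|$, with $\eta_t$ non-increasing and $\eta_0\le1$.

**Theorem 2 (Lower Bounds for Conventional Schedules).** *Let $\mathcal D=\{(1,\pi/4),(\kappa,\pi/4)\}$ with $\kappa\ge8$.*

1. *Every non-increasing schedule has $\operatorname{err}_t(\mathcal D)\ge\frac12e^{-4t/\kappa}$.*
2. *Every schedule satisfying (5) has $\operatorname{err}_t(\mathcal D)\ge\frac12e^{-3t/\kappa^2}$.*
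3. *The rescaled learning rate with $\eta_t\le1$ has $\operatorname{err}_t(\mathcal D)\ge\frac12e^{-2t/\kappa}$.*

**Remark.** The first statement allows any initial learning rate. A small rate barely moves the long feature, while a large rate makes the short feature very long.

### 3.2 The Unrestricted Case

The rate changes in kind once the learning rate may both rise and fall.

**Theorem 3 (Doubly Exponential Convergence).** *Let $\mathcal D$ be a compact subset of $(0,\infty)\times(0,\pi)$. There exist a schedule, a time $t_0$ and a radius $R>0$, depending only on $\mathcal D$, such that every feature initialized in $\mathcal D$ satisfies*
$$
\max\Big\{|\theta_t|,\ \Big\|\frac{h_t}{R}-w\Big\|\Big\}\le\exp\Big(-\big(\tfrac32\big)^{(t-t_0)/5}\Big)\qquad\text{for all }t\ge t_0 .
$$
*For $\mathcal D=\mathcal D_{\kappa,\delta}$, one can take $t_0\le K_\delta\log\kappa$.*

**Remark.** The schedule never observes the features, and it handles a continuum of them at once. The limit $Rw$ does not depend on the initial norm. Hence within-class variability collapses even *before* normalization. If the prototypes form a simplex ETF, the unnormalized features converge to a neural collapse solution.

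Neither the doubly exponential form nor the logarithmic delay can be improved.

**Theorem 4 (Lower Bounds for All Schedules).** *The following hold for every schedule.*

1. *If $\mathcal D$ has positive area, then $\operatorname{err}_t(\mathcal D)\ge\exp(-K_{\mathcal D}\,3^t)$ for all $t$.*
2. *If $t\le\frac18\log\kappa$, then $\operatorname{err}_t(\mathcal D_{\kappa,\delta})\ge e^{-K(t+1)}$.*

Let $\mathcal T(\kappa,\delta,\epsilon)$ be the least $t$ for which some schedule attains $\operatorname{err}_t(\mathcal D_{\kappa,\delta})\le\epsilon$.

**Corollary 5 (Optimal Iteration Complexity).** *For $0<\epsilon\le1/\kappa$,*
$$
k\Big(\log\kappa+\log\log\frac1\epsilon\Big)\le\mathcal T(\kappa,\delta,\epsilon)\le K_\delta\log\kappa+K\log\log\frac1\epsilon .
$$

### 3.3 The High-Probability Case

The term $\log\kappa$ comes from requiring every feature to succeed. We now draw the schedule at random before training. Let $\mathcal T_\rho(\kappa,\delta,\epsilon)$ be the least $t$ for which some random schedule gives $\Pr(|\theta_t|\le\epsilon)\ge1-\rho$ for each initial state in $\mathcal D_{\kappa,\delta}$.

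**Theorem 6 (Optimal Complexity with High Probability).** *For $0<\epsilon\le1/8$ and $0<\rho\le1/2$,*
$$
k\log\log\frac\kappa\epsilon\le\mathcal T_\rho(\kappa,\delta,\epsilon)\le K\log\log\frac\kappa\epsilon+K_{\delta,\rho}.
$$

**Remark.** By averaging, for any given distribution on $\mathcal D_{\kappa,\delta}$ there is a deterministic schedule of this length that succeeds on a fraction $1-\rho$ of the features.

### 3.4 The Nearly Aligned Case

Theorem 3 excludes $\theta=\pi$, where a feature never moves. It also excludes angles near $0$, although such features are already almost correct. This exclusion is necessary.

**Theorem 7 (The Exponential Barrier).** *Suppose that $\mathcal D$ contains all states with $|\log r-u_*|\le\omega$ and $0<\theta\le\omega$, for some $u_*\in\mathbb R$ and $0<\omega\le1/4$. Then every schedule satisfies*
$$
\operatorname{err}_t(\mathcal D)\ge e^{-K_\omega(t+1)}\qquad\text{for all }t.
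$$

**Remark.** Zhou et al. (2023) exclude only antipodal features. As a uniform guarantee over compact sets of such initializations, their exponential rate is therefore optimal. By Theorem 3, it stops being optimal as soon as an arbitrarily thin cone around each prototype is removed.

## 4. Insights

### 4.1 Large Steps Can Equalize Feature Norms

Up to a common factor, a very large step sends an acute state $(r,\theta)$ to $(\sin\theta/r,\ \pi/2-\theta)$. Two such steps multiply the norm by $\cot\theta$. A small step reduces the angle most for the shortest features, so these features gain the most norm in the next pair of large steps. Alternating the two kinds of steps thus creates negative feedback on the norms without measuring them.

Once the states are close together, we use four steps whose composition has zero derivative at a reference state. This gives quadratic convergence, as in Newton's method.

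### 4.2 Explicit Feature Regularization

Adding $\ell_2$ regularization of the features replaces the first term of (1) by $q_th_t$, where $q_t$ is shared by all features. For $q_t>0$, the new update is $q_tF_{\eta_t/q_t}$. By scaling, its angles are those of an unregularized run with another schedule. This is the equivalence of Li and Arora (2020). Consequently, the lower bounds in Theorems 4, 6 and 7 also hold when the regularization strength is scheduled.

## 5. Conclusion

We determined the optimal iteration complexity of scheduled gradient descent under the spherical unhinged loss. Non-increasing schedules are polynomially slow in the spread of the feature norms. Unrestricted schedules reduce this dependence to a logarithm, or to a double logarithm with high probability, and they converge doubly exponentially. Matching lower bounds show that these improvements are optimal up to constants. How much of the gain survives when features share network parameters remains open.

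## Appendix A. Clarification of the Results

- **About the scope.** We count iterations in exact arithmetic within the layer-peeled model. The constructed learning rates are unbounded and finely tuned, and the constants are large. We do not propose them for practical training, and we report no experiments.
- **About earlier ideas.** Steering a continuum of systems with one open-loop input is the subject of ensemble control (Li and Khaneja, 2006). Fixed points with vanishing derivative were used to design robust pulse sequences by Tycko et al. (1985). The folding of log-norms in Appendix B.6 parallels the scaled Newton iteration for the polar decomposition (Byers and Xu, 2008). Our proofs use no results from these works.

## Appendix B. Proofs for Lemmas, Theorems and Corollaries

### B.1 Proof of Lemma 1

The component of $w=1$ orthogonal to $z$ is $1-e^{i\theta}\cos\theta=-ie^{i\theta}\sin\theta$. This gives $F_\eta(z)=z(1-iT)$, and hence (2) and both symmetries. Differentiating (2) with $dT=-2T\,du+A\,d\theta$ gives (3).

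For (4), let $\psi=\arctan T$ be the turning angle. Then $r=R\cos\psi$ and $\theta=\phi+\psi$, so the identity $\tan\psi=\eta\sin\theta/r^2$ is equivalent to (4). ∎

### B.2 Proof of Theorem 2

By (2), norms never decrease, and for $\alpha\le1/2$,
$$
|\sin\theta'|\ge\frac{1-\alpha}{\sqrt{1+\alpha^2}}\,|\sin\theta|\ge e^{-2\alpha}|\sin\theta|. \tag{6}
$$
It therefore suffices to bound $\alpha_t$ for one of the two features.

1. If $\eta_0\le\kappa$, the long feature has $\alpha_t\le1/\kappa$ for all $t$. If $\eta_0>\kappa$, the first step of the short feature has $A=T=\eta_0/\sqrt2>5$. Then (2) gives $|\sin\theta_1|\ge1/2$ and $r_1^2\ge\eta_0^2/2$. Hence $\alpha_t\le2/\kappa$ for $t\ge1$.
2. Under (5), the short feature has $\eta_t\le r_t$, so $\alpha_t\le1$. Its angle stays nonnegative, and its turning angles $\psi_j$ sum to at most $\pi/4$. Thus $r_t=\prod_{j<t}\sec\psi_j\le\sec(\pi/4)$, which gives $\eta_t\le\sqrt2$. The long feature therefore has $\alpha_t\le\sqrt2/\kappa^2$.
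3. With rescaling, the long feature has $\alpha_t=\eta_t/r_t\le1/\kappa$.

In each case, (6) gives the claim. ∎

### B.3 Proof of Theorem 3

By Lemma 1, we may rescale all features by a common factor between steps, since this only rescales the later learning rates. As $\eta\to\infty$, the map $\sqrt2F_\eta/\eta$ converges, locally uniformly on states with $0<\theta<\pi$, to the *inversion*
$$
\mathcal I(r,\theta)=\big(\sqrt2\sin\theta/r,\ |\pi/2-\theta|\big).
$$
A *word* is a finite composition of gradient steps, inversions and common rescalings. Its length is the number of steps and inversions.

Suppose that a word is defined on a compact set and maps it into an open set $U$. By continuity, it still does so when each inversion is replaced by $\sqrt2F_\eta/\eta$ with $\eta$ sufficiently large. Hence **an actual schedule of the same length maps the compact set into a rescaled copy of $U$.**

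For acute states, we use the coordinates
$$
v=\log\cot\theta,\qquad X=2\log r+\tfrac12\log\cosh v .
$$
Since $2\sin^2\theta=e^{-v}/\cosh v$, inversion is the linear map
$$
(X,v)\mapsto(-X-v,\,-v). \tag{7}
$$
In particular, two inversions fix $v$ and multiply $r^2$ by $e^{2v}$. By (2), a step with $\alpha<1$ keeps the state acute and gives
$$
v'=v+\log\Big(1+\frac{\alpha}{\cos\theta\,(1-\alpha\cos\theta)}\Big). \tag{8}
$$

The schedule has three stages, each described by a lemma.

**Lemma 8 (Concentrating the Angles).** *For $V\ge1$ and $\sigma>0$, there is $K=K_{V,\sigma}$ with the following property. For every $L\ge1$, some word of length at most $KL$ maps $\{|v|\le V,\ |\log r|\le L\}$ into $\{|v|\le\sigma,\ |\log r|\le KL\}$.*

*Proof.* By (8), there is $B=B_V\ge1$ such that
$$
\alpha/2\le v'-v\le B\alpha\qquad\text{whenever }|v|\le V+2\text{ and }\alpha\le1/2. \tag{9}
$$
Fix $0<\tau\le1/100$ with $(V+46)B\tau\le\min\{1,\sigma\}$. The bounds below keep all states in the range of (9), so (9) applies throughout by induction on the steps.

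Suppose that all current states satisfy $|\log r|\le L$ and $v\ge\beta-2\tau$, where $\beta\le0$. A *sweep at level $\beta$* consists of
$$
n=\big\lceil\tau^{-1}\big(4L+\log(22/\tau)\big)\big\rceil
$$
rounds. Round $j=0,\dots,n-1$ is a step with rate $\tau^3e^{-2L+2\beta j}$, followed by two inversions. Along each trajectory, $v_j$ increases and
$$
\tau^3e^{-4L}\le\alpha_0\le\tau^3,\qquad \alpha_{j+1}=\frac{\alpha_j\,e^{-2(v_{j+1}-\beta)}}{1+T_j^2}.
$$

*The steps remain small.* By (9), the values $\alpha_j$ with $v_{j+1}\le\beta$ sum to at most $4\tau$. For these indices, $\alpha_{j+1}-\alpha_j\le5\tau\alpha_j$. For all other indices, $\alpha_{j+1}\le\alpha_j$. Hence $\alpha_j\le21\tau^2$ for every $j\le n$.

*The lower bound on $v$ rises.* If $v_n<\beta-\tau$, then $\alpha_{j+1}\ge e^\tau\alpha_j$ for all $j<n$. This gives $\alpha_n\ge22\tau^2$, a contradiction. Thus $v_n\ge\beta-\tau$.

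*The upper bound on $v$ changes little.* Once $v_j\ge\beta+\tau$, the value of $\alpha$ is multiplied by at most $e^{-2\tau}$ per round. The remaining increase of $v$ is then at most $B\alpha_j/\tau$. Considering separately whether $v_0\ge\beta+\tau$, we obtain
$$
v_n\le\max\{v_0+B\tau^2,\ \beta+43B\tau\}.
$$

Let $s=\lceil(V+1)/\tau\rceil$. Perform sweeps at levels $-(s-1)\tau,\dots,-\tau,0$, updating $L$ before each sweep. For $0\le V'\le V$, this pass takes $v\in[-V-1,V']$ into
$$
[-\tau,\ V'+(V+45)B\tau].
$$
Starting from $|v|\le V$, one pass gives $v\in[-\tau,V+1]$. One inversion then gives $v\in[-V-1,\tau]$, and a second pass gives $|v|\le\sigma$.

Each step or inversion changes $|\log r|$ by $O_V(1)$. Hence each of the $2s$ sweeps has length $O_{V,\sigma}(L)$ and multiplies the bound $L$ by $O_{V,\sigma}(1)$. ∎

**Lemma 9 (Concentrating the Norms).** *For all sufficiently small $\sigma>0$ and all $L\ge1$, some word of length $O(\sigma^{-3}L)$ maps $\{|v|\le\sigma/2,\ |X|\le L\}$ into $\{|v|\le\sigma,\ |X|\le K\sqrt\sigma\}$.*

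*Proof.* We keep a parameter $b$, initially $\sigma^2e^{-L}/8$. One round consists of a step with rate $b/\sqrt2$, an inversion, and the update $b^+=be^{\sigma^3}$. A superscript $+$ denotes a value after the round. Define
$$
P=be^{-X},\qquad Q=be^X,\qquad S=P+Q,
$$
and the Lyapunov function
$$
\mathcal E=v^2+P\big(1+\tfrac34v\big)+Q\big(1+\tfrac14v\big)+\tfrac18Q^2 .
$$
Initially, $|v|\le1/2$ and $\mathcal E\le\sigma^2$. We show that these two inequalities persist. Together they imply $|v|\le\sigma$ and $S\le2\sigma^2$.

For the gradient step, $\alpha/\cos\theta=Pe^{-v/2}\cosh v$. By (8), it changes $v$ to
$$
\bar v=v+P(1-v/2)+O(P\sigma^2),
$$
and it changes $X$ by $O(\sigma^3)$. By (7),
$$
v^+=-\bar v,\qquad P^+=Qe^{\bar v}\big(1+O(\sigma^3)\big),\qquad Q^+=Pe^{-\bar v}\big(1+O(\sigma^3)\big).
$$
In particular, $|v^+|\le1/2$. Up to errors $O(S\sigma^3)$, the four terms of $\mathcal E^+$ are
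$$
\begin{aligned}
(v^+)^2&=v^2+2Pv-Pv^2+P^2,\\
P^+\big(1+\tfrac34v^+\big)&=Q\big(1+\tfrac14v+\tfrac14P-\tfrac14v^2\big),\\
Q^+\big(1+\tfrac14v^+\big)&=P\big(1-\tfrac54v-\tfrac54P+\tfrac34v^2\big),\\
\tfrac18(Q^+)^2&=\tfrac18P^2 .
\end{aligned}
$$
Adding them gives
$$
\mathcal E^+-\mathcal E=-\tfrac14Sv^2-\tfrac18(P-Q)^2+O(S\sigma^3).
$$
We have $(P-Q)^2=S^2-4b^2\ge S(S-2b)$ and $\mathcal E=v^2+S+O(\sigma^3)$. Hence, for an absolute constant $K_1$,
$$
\mathcal E^+\le\Big(1-\frac S8\Big)\mathcal E+\frac S8\big(2b+K_1\sigma^3\big).
$$
Thus every round that starts with $2b+K_1\sigma^3\le\sigma^2$ preserves $\mathcal E\le\sigma^2$.

We stop when this condition on $b$ first fails, which takes $O(\sigma^{-3}L)$ rounds. At that time,
$$
\cosh X=\frac S{2b}\le\frac{\sigma^2+O(\sigma^3)}{\sigma^2-K_1\sigma^3}=1+O(\sigma).
$$
Therefore $|X|=O(\sqrt\sigma)$. ∎

**Lemma 10 (A Superlinear Block).** *For every sufficiently small $\vartheta>0$, there are five learning rates and a number $\lambda\in[1,1+K\vartheta^2]$ with the following property. If $|z_0-e^{i\vartheta}|\le\vartheta^{20}$, then*
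$$
\big|\overline{z_5}/\lambda-e^{i\vartheta^{3/2}}\big|\le(\vartheta^{3/2})^{20},\qquad |z_j-1|\le2\vartheta\quad(0\le j\le5).
$$

*Proof.* We specify the rates through the reference trajectory that starts at $e^{i\vartheta}$, whose signed angles we denote by $\theta_j$. The construction has a parameter $\xi\in[1/2,1]$. All asymptotics are as $\vartheta\to0$, uniformly in $\xi$, and follow from (2).

1. Choose the positive rate with $A_1+T_1^2=1$. Then $T_1\sim\vartheta$ and $\theta_1\sim\vartheta^3$.
2. Choose $A_2=1+\xi\vartheta^2$. Then $T_2\sim\vartheta^3$ and $\theta_2\sim-\xi\vartheta^5$.
3. Choose $T_3=\tan(\theta_2-\vartheta)$. Then $\theta_3=\vartheta$, $T_3\sim-\vartheta$ and $A_3\sim\vartheta^{-4}/\xi$.
4. Choose $(A_4,T_4)=(A_1,T_1)$. Then $\theta_4=\theta_1$.
5. Choose $T_5=\tan(\theta_4+\vartheta^{3/2})$. Then $\theta_5=-\vartheta^{3/2}$ and $A_5\sim\vartheta^{-3/2}$.

All five rates are positive. Since every $T_j=O(\vartheta)$, the reference norms lie in $[1,1+K\vartheta^2]$. Let $\lambda$ be the last one.

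By (3), the first and fourth Jacobians have rank one:
$$
M_1=M_4=\frac{A_1}{1+T_1^2}\begin{pmatrix}1\\2\tan\vartheta\end{pmatrix}\begin{pmatrix}1&T_1\end{pmatrix}.
$$
Using (3) again,
$$
M_2\begin{pmatrix}1\\2\tan\vartheta\end{pmatrix}=\begin{pmatrix}1+o(1)\\(2-2\xi+o(1))\vartheta^3\end{pmatrix},\qquad
M_3M_2\begin{pmatrix}1\\2\tan\vartheta\end{pmatrix}=\begin{pmatrix}3-2/\xi+o(1)\\(2-2/\xi+o(1))/\vartheta\end{pmatrix}.
$$
The inner product of the last vector with $(1,T_1)$ is $5-4/\xi+o(1)$. It is continuous in $\xi$, negative at $\xi=1/2$ and positive at $\xi=1$. Choose $\xi$ so that it vanishes. Then $M_4M_3M_2M_1=0$.

It remains to bound the remainder, which we do in Cartesian coordinates. On $|z|\ge1/2$, the first and second derivatives of $F_\eta$ are $O(1+\eta)$. All trajectories under consideration stay in this region, because norms never decrease. The third rate is $O(\vartheta^{-4})$, the fifth is $O(\vartheta^{-3/2})$, and the others are $O(1)$.

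Consequently, the first four iterates stay within $O(\vartheta^{16})$ of the reference trajectory. The composition of these four steps has second derivative $O(\vartheta^{-8})$ and zero first derivative at $e^{i\vartheta}$. By Taylor's theorem, the distance to the reference trajectory is $O(\vartheta^{32})$ after four steps. It is therefore $O(\vartheta^{30.5})$ after five. Both claims follow for small $\vartheta$. ∎

*Proof of Theorem 3.* We first make all states acute. For $\mathcal D_{\kappa,\delta}$, one inversion does this and gives
$$
\cosh v\le1/\delta,\qquad |\log r|\le\log(2\kappa/\delta).
$$

For a general compact set $\mathcal D$, use the constant rate $\frac12\min_{\mathcal D}r^2$. Then $\alpha\le1/2$, so the angles decrease and stay positive. The turning angles sum to at most $\pi$, and $\frac12\log(1+T^2)\le\arctan T$ for $0\le T\le1/2$. Each norm therefore grows by a factor of at most $e^\pi$, and $\alpha$ is bounded below. After finitely many steps, the image of $\mathcal D$ is a compact set of acute states.

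Fix a sufficiently small absolute constant $\vartheta_0\le e^{-3}$. Lemmas 8 and 9 bring all states within $O(\sqrt\sigma)$ of $e^{i\pi/4}$. Next apply the step and rescaling that send $e^{i\pi/4}$ to $e^{i\vartheta_0}$. For a sufficiently small absolute constant $\sigma$, all states now lie in the open disc $|z-e^{i\vartheta_0}|<\vartheta_0^{20}$.

Realize this word by an actual schedule, and let $t_0$ be its length. For $\mathcal D_{\kappa,\delta}$, the two lemmas give $t_0\le K_\delta\log\kappa$.

Now apply Lemma 10 successively with $\vartheta_j=\vartheta_0^{(3/2)^j}$, rescaling and conjugating after each block. The product of the scale factors from block $j$ onward is $1+O(\vartheta_j^2)$, so the accumulated scale converges to some $R>0$. For $t_0+5j\le t\le t_0+5(j+1)$, we obtain
$$
\max\{|\theta_t|,\ |z_t/R-1|\}\le3\vartheta_j\le\exp\big(-(3/2)^{j+1}\big).
$$
This proves the theorem. ∎

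### B.4 Proof of Theorem 4

We measure area by $du\,d\theta$ on the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. A *unit band* is a set of the form $\{u_*\le u\le u_*+1\}$.

**Lemma 11 (Loss of Area).** *There is an absolute constant $k\in(0,1)$ with the following property. If a compact set $E$ lies in a unit band and has area at least $a\in(0,1]$, then $F_\eta(E)$ meets some unit band in area at least $ka^3$, for every $\eta>0$.*

*Proof.* For $\sin\theta\ne0$, choose $\mu_1,\mu_2>0$ with $\mu_1-\mu_2=\cos\theta$ and $\mu_1\mu_2=\sin^2\theta$. Then
$$
1-A-T^2=(1-\mu_1\alpha)(1+\mu_2\alpha),\qquad 1+T^2\le(1+\mu_1\alpha)(1+\mu_2\alpha).
$$
By (3), it follows that
$$
|\det M|\ge|\tanh(u-\tilde u(\theta))|,\qquad \tilde u(\theta)=\tfrac12\log(\mu_1\eta).
$$
Remove from $E$ the points with $\operatorname{dist}(\theta,\pi\mathbb Z)<a/16$ and those with $|u-\tilde u(\theta)|<a/(16\pi)$. Each removal costs area at most $a/4$. The remaining set $E'$ has area at least $a/2$, and $|\det M|=\Omega(a)$ on it.

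Equation (4) is a nontrivial trigonometric equation of degree two, so $F_\eta$ is at most four-to-one. By the area formula, $F_\eta(E')$ has area $\Omega(a^2)$.

On $E'$, the quantity $\log|T|$ varies by $O(1+\log(1/a))$. The function $\frac12\log(1+T^2)$ is $1$-Lipschitz in $\log|T|$. Hence $F_\eta(E')$ is covered by $O(1/a)$ unit bands, and one of them contains area $\Omega(a^3)$. ∎

*Proof of Theorem 4(1).* Choose a compact subset of $\mathcal D$ that lies in a unit band and has area at least $a\in(0,1]$. By Lemma 11, its image at time $t$ meets a unit band in area at least $(\sqrt k\,a)^{3^t}$. The part of a unit band with $|\theta|\le\epsilon$ has area at most $2\epsilon$. Therefore
$$
\operatorname{err}_t(\mathcal D)\ge\tfrac12(\sqrt k\,a)^{3^t}. \tag{10}
$$
This proves the first statement. ∎

*Proof of Theorem 4(2).* We use Theorem 7, whose proof in B.7 is independent. For an interval $J=[a,b]$, define $d_J(u)=\min\{u-a,b-u\}$ and the set of states
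$$
\mathcal R(J)=\Big\{(u,\theta):u\in J,\ |\theta-\pi/4|\le\tfrac12-\tfrac14e^{-d_J(u)}\Big\}.
$$
Since $\cos1>1/2$, the set $\mathcal D_{\kappa,\delta}$ contains $\mathcal R([0,\log\kappa])$.

Suppose that the current set of states contains $\mathcal R(J)$ with $b-a\ge8$. Let $\eta$ be the next rate, and put $m=\frac12\log\eta$.

*Case 1: $a+1\le m\le b-1$.* The set contains the rectangle $|u-m|\le1$, $|\theta-\pi/4|\le1/4$. At its interior point $(m-\frac14\log2,\pi/4)$, we have $A=T=1$, $\theta'=0$ and $\det M=-1/2$.

By the inverse function theorem, the image contains a box as in Theorem 7. By scaling, its width $\omega$ is an absolute constant. Theorem 7 then gives $\operatorname{err}_t\ge e^{-K(t+1)}$ at every later time $t$.

*Case 2: $m<a+1$ or $m>b-1$.* Define
$$
J'=\begin{cases}[a+4,b-4],&m<a+1,\\2m-[a+4,b-4],&m>b-1.\end{cases}
$$
We claim that the image contains $\mathcal R(J')$. Take $(u',\phi)\in\mathcal R(J')$ and write $d=d_{J'}(u')$. Then $u'-m\ge d+3$, so $\lambda:=\eta e^{-2u'}\le e^{-2d-6}$.

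The function $\lambda\sin(\phi+\psi)-\sin\psi\cos\psi$ changes sign on each of the intervals $(0,2\lambda)$ and $(-\pi/2,-\pi/2+2\lambda)$. By (4), each interval supplies a preimage $(u,\theta)$.

- If $m<a+1$, use the first preimage. It satisfies $|\theta-\phi|\le2\lambda$ and $|u-u'|\le2$.
- If $m>b-1$, use the second. Then $|\theta|$ is within $2\lambda$ of $\pi/2-\phi$, so $|\sin\theta|\ge1/4$. Moreover, $u=2m-u'+\log(\sin\theta/\sin\psi)$ is within $2$ of $2m-u'$.

In both cases, $d_J(u)\ge d+1$ and
$$
\big||\theta|-\pi/4\big|\le\tfrac12-\tfrac14e^{-d}+2e^{-2d-6}\le\tfrac12-\tfrac14e^{-d-1}.
$$
The state of the preimage therefore lies in $\mathcal R(J)$, which proves the claim.

Case 2 shortens the interval by $8$. If $t\le\frac18\log\kappa$, then either Case 1 occurs before time $t$, or some feature has angle $\pi/4$ at time $t$. The bound holds in either event. ∎

### B.5 Proof of Corollary 5

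The upper bound follows from Theorem 3. For the lower bound, note that $\mathcal T\ge1$.

The set $\mathcal D_{\kappa,\delta}$ contains the rectangle
$$
E_0=\{0\le u\le1,\ |\theta-\pi/4|\le1/2\},
$$
which has area one. Hence (10) gives $\mathcal T=\Omega(\log\log(1/\epsilon))$.

By Theorem 4(2), either $\mathcal T>\frac18\log\kappa$ or $K(\mathcal T+1)\ge\log(1/\epsilon)\ge\log\kappa$. Thus $\mathcal T=\Omega(\log\kappa)$ as well. ∎

### B.6 Proof of Theorem 6

**Lemma 12 (Folding the Log-Norms).** *Let $m=\frac12\log\eta$, and suppose that $\chi\le|\theta|\le\pi/2-\chi$ with $\chi>0$. Then*
$$
\big|u'-(m+|u-m|)\big|\le\log(2/\sin\chi).
$$
*If also $|u-m|\ge D>0$, the step changes $\big||\theta|-\pi/4\big|$ by at most $e^{-2D}/\sin\chi$.*

*Proof.* Since $\log\alpha=2(m-u)$, we have
$$
u'-(m+|u-m|)=\tfrac12\log(1+\alpha^2\sin^2\theta)-\max\{0,\log\alpha\}.
$$
This lies between $\log\sin\chi$ and $\frac12\log2$.

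If $u\ge m+D$, the feature turns by at most $|T|\le e^{-2D}$. If $u\le m-D$, it turns by an angle within $1/|T|\le e^{-2D}/\sin\chi$ of $\pi/2$. A turn of exactly $\pi/2$ preserves $\big||\theta|-\pi/4\big|$. ∎

*Upper bound.* Put $\chi=\delta/8$. After one sufficiently large step, all unsigned angles lie in $[2\chi,\pi/2-2\chi]$. The log-norms lie in a known interval $J$ of length $\ell=\log(4\kappa/\delta)$.

Let $\ell_0$ be a large constant depending on $\delta$ and $\rho$. While $\ell\ge\ell_0$, draw $m$ uniformly from the middle third of $J$ and take a step with rate $e^{2m}$. Declare that a feature *fails* if $|u-m|<\sqrt\ell$. Conditionally on the past, this has probability at most $6/\sqrt\ell$.

By Lemma 12, the log-norms of the surviving features lie in an interval of length
$$
\tfrac23\ell+2\log(2/\sin\chi)\le\tfrac34\ell .
$$
This interval depends only on $m$ and $\ell$. Enlarge it to length $\frac34\ell$ and use it as the next $J$.

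The procedure ends after $K\log\log\kappa+K_\delta$ steps. Since the lengths decrease geometrically, each feature fails with total probability $O(\ell_0^{-1/2})$. For a survivor, the total change of $\big||\theta|-\pi/4\big|$ is $O(\ell_0^{-1/2}/\sin\chi)$. Choose $\ell_0$ so that these two quantities are at most $\rho$ and $\chi$, respectively. The second bound justifies each use of Lemma 12 by induction.

All survivors now lie in a known rescaling of the compact set $\{0\le u\le\ell_0,\ \chi\le\theta\le\pi/2-\chi\}$. Applying Theorem 3 to this set gives the upper bound.

*Lower bound in $\epsilon$.* Suppose that a random schedule succeeds at time $t$ with probability at least $1/2$ for each state. Necessarily $t\ge1$. By Fubini's theorem, some deterministic schedule succeeds on a compact subset of the rectangle $E_0$ from B.5 of area at least $1/2$. Then (10) gives $t=\Omega(\log\log(1/\epsilon))$.

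*Lower bound in $\kappa$.* Fix any deterministic schedule and put $m_j=\frac12\log\eta_j$. Take $\theta_0=\pi/4$, and draw $u_0$ uniformly from $[0,\log\kappa]$. Define
$$
\bar u_0=u_0,\qquad \bar u_{j+1}=m_j+|\bar u_j-m_j| .
$$
The density of $\bar u_j$ is at most $2^j/\log\kappa$. Thus, except with probability at most $2^{t+1}(3t+2)/\log\kappa$, we have $|\bar u_j-m_j|\ge3t+2$ for every $j<t$.

On this event, apply Lemma 12 with $\chi=\pi/6$ and $D=t+2$. Induction gives, for all $j\le t$,
$$
|u_j-\bar u_j|\le2j,\qquad \big||\theta_j|-\pi/4\big|\le2je^{-2t-4}<\pi/12 .
$$
In particular, $|\theta_t|>\epsilon$. Averaging over the random schedule, we must have $2^{t+1}(3t+2)/\log\kappa\ge1/2$. Hence $t=\Omega(\log\log\kappa)$.

The two lower bounds together give $t=\Omega(\log\log(\kappa/\epsilon))$. ∎

### B.7 Proof of Theorem 7

Fix a schedule and a time $t$. For $j<t$, put
$$
m_j=\tfrac12\log\eta_j,\qquad d_j(u)=\min\{1,|u-m_j|\}.
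$$
Since $\int_{\mathbb R}\log(1/d_j(u))\,du=2$, the average of $\sum_{j<t}\log(1/d_j)$ over $[u_*-\omega,u_*+\omega]$ is at most $t/\omega$. We can therefore choose an initial log-norm $u_0$ in this interval such that, writing $d_j=d_j(u_0)$,
$$
\prod_{j<t}d_j\ge\Delta:=e^{-t/\omega}.
$$
In particular, every $d_j\ge\Delta$.

Let $\tau=\omega\Delta/(10(t+1))$. With $u_0$ fixed, the quantity $\max_{j\le t}|\theta_j|$ is continuous in $\theta_0$. It vanishes at $\theta_0=0$ and is at least $\tau$ at $\theta_0=\tau$. Choose $\theta_0\in(0,\tau]$ for which it equals $\tau$. This initial state belongs to $\mathcal D$.

Along its trajectory, each turning angle satisfies $|\psi_j|\le2\tau$. Hence $0\le u_{j+1}-u_j=-\log\cos\psi_j\le4\tau^2$. Since $\log A_j=2(m_j-u_j)+\log\cos\theta_j$, we obtain
$$
\big|\log A_j-2(m_j-u_0)\big|\le(8t+1)\tau^2\le\Delta\le d_j .
$$
It follows that $|\log A_j|\ge d_j$, and so $|1-A_j|\ge d_j/2$. By (2),
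$$
|\sin\theta_{j+1}|\ge\frac{d_j}4\,|\sin\theta_j| .
$$
Multiplying these inequalities from a time at which $|\theta_j|=\tau$ gives
$$
|\theta_t|\ge4^{-t}\Delta\sin\tau\ge\frac{\omega\,4^{-t}e^{-2t/\omega}}{20(t+1)}\ge e^{-K_\omega(t+1)}.
$$
This proves the theorem. ∎
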